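# The Limits of Posterior Consistency for Bernstein Yett-Uniform Copula Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernstein yett-uniform priors with unbounded degree charge every weak neighborhood of every copula, but their known consistency theorems require a well-behaved density. We determine how far weak consistency extends. We assume i.i.d. data, known marginals, a fixed precision parameter, and a common degree $k$ in all $d\ge2$ coordinates. If the prior $p(k)$ decays no faster than $\exp(-Bk^d)$, the posterior is weakly consistent at a copula if and only if the $L_1$ distance between its consecutive dyadic histograms tends to zero. Consistency therefore fails at Marshall–Olkin copulas, although it holds at some singular copulas. At mixtures of the comonotone and independence copulas we identify the incorrect limit, provided $k^{-d}\log p(k)$ has a finite limit. Finally, we construct a copula with a fractal singular component at which every prior on $k$, and every data-driven choice of $k$, is inconsistent. So is the maximum likelihood Bernstein copula, for all degrees with $k^d\le n\log^2 n$. Maximum likelihood with $k\to\infty$ becomes consistent once the uniform marginal constraints are dropped.

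## 1. Introduction

A distribution on $\mathbb R^d$ with continuous marginals is determined by those marginals and by its copula, a probability measure on $[0,1]^d$ with uniform marginals. A copula need not have a density. Common shocks and functional relations between variables produce singular components, as in the Marshall–Olkin and Fréchet families. Bernstein copulas (Sancetta and Satchell, 2004) approximate all copulas weakly. Moreover, the empirical beta copula of Segers et al. (2017) is a Bernstein copula that estimates every copula consistently. It is natural to ask the same of likelihood-based procedures.

Consistency and rates for Bernstein priors without marginal constraints were obtained by Ghosal (2001), Petrone and Wasserman (2002), and Kruijer and van der Vaart (2008). These results concern true distributions with a density. Guillotte and Perron (2012) placed priors on bivariate copulas through doubly stochastic matrices of fixed order. In their simulations, the Bayes estimators could lose their advantage near the comonotone copula. Dou et al. (2016) studied maximum likelihood over Bernstein copulas, with asymptotic theory for a correctly specified model of fixed degree.

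The closest work is Kuschinski, Warr and Jara (2024), who introduced the Bernstein yett-uniform prior. For known marginals, their Theorem 7 gives weak consistency when the true copula has a positive density of finite entropy that satisfies a local regularity condition. Their Theorem 8 gives Hellinger consistency for a common degree $k$ whose prior tail is exponentially small in $k^d$.

We show where weak consistency ends, and exhibit two causes of failure. The first is the prior on the weights. Fine structure in the true copula drives the number of weights, $k^d$, up to a positive fraction of the sample size. The prior then pulls the posterior toward independence by a non-vanishing amount. For degree priors that are not too light-tailed, this leads to a necessary and sufficient condition for consistency (Theorem 1) and to an explicit incorrect limit (Theorem 2).

The second cause is the requirement that the fitted distribution be a copula. We construct a copula whose best Bernstein copula approximations, in the sense of expected log-likelihood, stay away from it. No choice of the common degree repairs this (Theorem 3).

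The first mechanism has precedents. Diaconis and Freedman (1993) and Coram and Lalley (2006) analyze hierarchical priors for binary regression by comparing model dimension with sample size. In an example of Linero (2026), the posterior precision of a Dirichlet process grows in proportion to the sample size. Our volume estimates use the maximum entropy approach to polytopes of Barvinok and Hartigan (2010). We know of no earlier instance of the second mechanism.

Section 2 fixes the model, Section 3 states the results, and Section 4 applies them to specific copulas. Section 5 discusses their scope. All proofs of the numbered results are in the appendices.

## 2. Bernstein copulas and yett-uniform priors

### 2.1 Bernstein copulas

Fix $d\ge2$. Let $\mathcal C$ be the set of all $d$-dimensional copulas, with the weak topology. It is compact, and is metrized by the uniform distance $\|C-C'\|_\infty$ between distribution functions. Write $C^\perp$ for the independence copula and $C^+$ for the comonotone copula.

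For a degree $k$, put $N=k^d$. For $\nu\in\{1,\dots,k\}^d$ define

$$\beta_i(t)=k\binom{k-1}{i-1}t^{i-1}(1-t)^{k-i},\qquad \beta_\nu(x)=\prod_{l=1}^d\beta_{\nu_l}(x_l).$$

The average of an array is denoted by $\langle v\rangle=N^{-1}\sum_\nu v_\nu$, so that $\langle\beta(x)\rangle=1$.

Let $\mathcal P_k$ be the polytope of arrays $w\ge0$ with average one on every slice $\{\nu:\nu_l=i\}$. Its elements are the densities of the yett-uniform copulas of degree $k$, which are constant on the cells of the regular grid. The Bernstein copula $C_w$ has density

$$b_w(x)=\langle w\,\beta(x)\rangle .$$

Both $w$ and $b_w$ are bounded by $k^{d-1}$. By degree elevation, the models $\{C_w:w\in\mathcal P_k\}$ increase with $k$.

### 2.2 The prior distribution

Let $U_k$ be the uniform distribution on $\mathcal P_k$. Given $k$, the weights have a prior $\Pi_k$. **Throughout the paper we assume** that, for some constant $K_0$ and all $k$,

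$$\exp(-K_0k^{d-1})\le d\Pi_k/dU_k\le K_0. \tag{1}$$

Kuschinski et al. (2024) take $d\Pi_k/dU_k\propto\exp(-\alpha\mathcal D/2)$, where $\mathcal D$ measures the discrepancy from a centering copula $G_0$. For fixed $\alpha$, their constructions satisfy (1):

- For the CAR and ICAR forms built on the grid adjacency matrix, $\mathcal D$ is bounded uniformly in $k$ and $G_0$.
- For the squared $L_2$ distance to a density $g_0\in L_2$, we have $0\le\mathcal D\le2\langle w^2\rangle+2\|g_0\|_2^2$. The bound $\langle w^2\rangle\le k^{d-1}$ gives the left side of (1). Under $U_k$ each $w_\nu$ is nonnegative and log-concave with mean one, so its second moment is at most $2$. Jensen's inequality then bounds the normalizing constant from below, which gives the right side.

The degree has prior $p$, and $\Pi=\sum_kp(k)\Pi_k$. Since the marginals are known, we take $\mathbf x_1,\mathbf x_2,\dots$ to be i.i.d. from a copula $C_0$. The posterior is *weakly consistent* at $C_0$ if $\Pi(\mathcal U\mid\mathbf x_{1:n})\to1$ almost surely for every weak neighborhood $\mathcal U$ of $C_0$.

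### 2.3 Dyadic histograms

Let $c_j$ be the density that equals $C_0(Q)/|Q|$ on each dyadic cube $Q$ of side $2^{-j}$. It is a yett-uniform copula density, and $c_j\,dx\to C_0$ weakly. Put $I_j=\int c_j\log c_j$. Then $I_{j+1}-I_j$ is the Kullback–Leibler divergence $\mathrm{KL}(c_{j+1}\|c_j)$. Pinsker's inequality and $c_{j+1}\le2^dc_j$ give

$$\tfrac12\|c_{j+1}-c_j\|_1^2\le I_{j+1}-I_j\le2^d\|c_{j+1}-c_j\|_1. \tag{2}$$

## 3. Consistency and inconsistency of the posterior distribution

### 3.1 A necessary and sufficient condition

A posterior that uses as many weights as a fixed fraction of the sample size misses every copula other than independence.

**Proposition 1.** *Let $C_0\ne C^\perp$ and $\lambda_0>0$. There are a weak neighborhood $\mathcal U$ of $C_0$ and $\delta>0$ such that, almost surely, for all large $n$,*

$$\sup_{k:\,k^d\ge\lambda_0n}\Pi_k(\mathcal U\mid\mathbf x_{1:n})\le e^{-\delta n}.$$

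Whether the posterior uses such degrees depends on how much new structure $C_0$ shows at each scale.

**Theorem 1.** *Suppose that $p(k)\ge\exp(-Bk^d)$ for some $B$ and all large $k$. The posterior is weakly consistent at $C_0\in\mathcal C$ if and only if*

$$\|c_{j+1}-c_j\|_1\to0. \tag{3}$$

*If (3) fails, there are a weak neighborhood $\mathcal U$ of $C_0$, a number $\delta>0$ and a deterministic sequence $n_i\to\infty$ such that, almost surely, $\Pi(\mathcal U\mid\mathbf x_{1:n_i})\le e^{-\delta n_i}$ for all large $i$.*

The hypothesis covers Poisson, geometric and polynomial-tailed priors. It also covers $p(k)\propto\exp(-\tau k^d)$ with $\tau>0$, which satisfies the tail condition in Theorem 8 of Kuschinski et al. (2024).

### 3.2 The limit at Fréchet copulas

Write $F_a=aC^++(1-a)C^\perp$.

**Theorem 2.** *Let $C_0=F_a$ with $0<a\le1$, and suppose that $-k^{-d}\log p(k)\to\tau\in[0,\infty)$. The equation*

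$$\lambda\Big\{\tau+\log\frac{1+\lambda}{1+\lambda-a}\Big\}=\frac{a(d-1)}{2d} \tag{4}$$

*has a unique root $\lambda_*>0$. Almost surely, the posterior law of $(k^d/n,\,C_w)$ converges weakly to the point mass at*

$$\big(\lambda_*,\ F_{a/(1+\lambda_*)}\big).$$

Thus the posterior behaves as if $\lambda_*n$ observations from the independence copula had been added to the sample.

### 3.3 A copula at which no degree works

The preceding results suggest forcing $k^d=o(n)$. This is not enough.

Let $u_1,u_2,\dots$ be independent and uniform on $\{0,1,2,3\}$, and let $\pi$ send $(0,1,2,3)$ to $(1,3,0,2)$. Put

$$U=\sum_iu_i4^{-i},\qquad V=\sum_i\pi(u_i)4^{-i}.$$

Let $S$ be the law of $(U,V,\dots,V)\in[0,1]^d$. It is a self-similar copula of the kind constructed by Fredricks et al. (2005). Define

$$\ell(w)=\int\log b_w\,dC_0,\qquad L_k=\max_{w\in\mathcal P_k}\ell(w).$$

Because $C_0$ has uniform marginals, $\ell$ is finite and continuous on $\mathcal P_k$.

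**Proposition 2.** *Let $C_0=aS+(1-a)C^\perp$ with $0<a<1$. There are a weak neighborhood $\mathcal U$ of $C_0$ and $\delta>0$ such that $\ell(w)\le L_k-\delta$ for every $k$ and every $w\in\mathcal P_k$ with $C_w\in\mathcal U$.*

**Theorem 3.** *Let $C_0=aS+(1-a)C^\perp$ with $0<a<1$. There are a weak neighborhood $\mathcal U$ of $C_0$ and $\delta>0$ such that, almost surely, for all large $n$:*

*(i) $\ \sup_{k\ge1}\Pi_k(\mathcal U\mid\mathbf x_{1:n})\le e^{-\delta n}$;*

*(ii) if $k^d\le n\log^2n$ and $w$ maximizes the likelihood over $\mathcal P_k$, then $C_w\notin\mathcal U$.*

*Both statements remain true if the observations are replaced by their coordinatewise ranks divided by $n+1$.*

Since (i) is uniform in $k$, it applies to every prior on the degree, including priors that depend on $n$. It also applies to selection by an information criterion or by cross-validation. Part (ii) applies to the estimator of Dou et al. (2016) with equal degrees. The marginal constraints are what causes (ii).

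**Proposition 3.** *Let $C_0$ be any copula and let $k\to\infty$ as $n\to\infty$. If $w$ maximizes the likelihood subject only to $w\ge0$ and $\langle w\rangle=1$, then $b_w\,dx\to C_0$ weakly, almost surely.*

## 4. Illustrations

### 4.1 Copulas that satisfy the condition

If $C_0$ has a density, then $c_j$ converges to it in $L_1$, so (3) holds.

Some singular copulas also satisfy (3). In dimension two, let the pairs of $j$th binary digits be independent over $j$. Let each digit be fair, and let the two agree with probability $\{1+(j+1)^{-1/2}\}/2$. Then $\|c_j-c_{j-1}\|_1=(j+1)^{-1/2}$. The copula is singular by Kakutani's dichotomy, because $\sum_j(j+1)^{-1}=\infty$.

### 4.2 Copulas that violate it

Suppose that $C_0$ gives mass $s>0$ to a set of upper box dimension less than $d'$, where $d'<d$. For large $j$, the dyadic cubes meeting this set have total volume at most $2^{-j(d-d')}$. The data processing inequality gives

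$$I_j\ge sj(d-d')\log2-\log2,$$

so (3) fails by (2). This covers shuffles of the comonotone copula and all bivariate Marshall–Olkin copulas other than independence.

### 4.3 The size of the error

The bivariate margins of $F_a$ have Spearman correlation $a$. Solving (4) numerically gives the following limits.

| $d$ | $\tau$ | True correlation | Limit of $k^d/n$ | Posterior limit of the correlation |
|---|---|---|---|---|
| 2 | 0 | 1 | 0.107 | 0.903 |
| 2 | 0 | 0.5 | 0.243 | 0.402 |
| 2 | 1 | 1 | 0.066 | 0.938 |
| 4 | 0 | 1 | 0.218 | 0.821 |

These values do not depend on the precision parameter or on the centering copula.

## 5. Concluding remarks

For the usual priors on the degree, weak consistency extends exactly to the copulas satisfying (3). No rule for choosing the degree extends it to all copulas. Every counterexample here has a singular component, so none contradicts the theorems of Kuschinski et al. (2024).

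We have treated a common degree in all coordinates and priors satisfying (1). Unequal degrees, and precision parameters that grow with $k$, are not covered. The proof of Proposition 2 is by compactness and gives no numerical size for the neighborhood in Theorem 3.

## Appendix A. Preliminary results

The letter $K$ denotes constants that depend only on $d$ and $K_0$. Let $\mathbb P_n$ be the empirical measure, and put

$$\ell_n(w)=\int\log b_w\,d\mathbb P_n,\qquad \Phi_\lambda(w)=\ell(w)+\lambda\langle\log w\rangle,$$

$$\mathcal Z_{n,k}(\mathcal A)=\int_{\{C_w\in\mathcal A\}}e^{n\ell_n(w)}\,d\Pi_k(w),\qquad \mathcal Z_{n,k}=\mathcal Z_{n,k}(\mathcal C).$$

We also write $k_n=(n\log^2n)^{1/d}$ and $w^\sharp=(nw+1)/(n+1)$. Note that $\|C_{w^\sharp}-C_w\|_\infty\le1/n$.

Since $\beta_i(t)/k$ is a binomial probability, the usual bound on such probabilities and Hoeffding's inequality give

$$\beta_i(t)\le K\Big\{\frac{k}{t(1-t)}\Big\}^{1/2},\qquad \beta_i(t)\le Kk\,e^{-k(t-i/k)^2}. \tag{5}$$

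Evaluating $\Phi_\lambda$ at $(w+\lambda)/(1+\lambda)$, where $w$ maximizes $\ell$, gives

$$\max_{\mathcal P_k}\Phi_\lambda\ge L_k-\psi(\lambda),\qquad \psi(\lambda)=(1+\lambda)\log(1+\lambda)-\lambda\log\lambda. \tag{6}$$

The function $\psi$ is increasing and $\psi(0+)=0$.

For any deterministic sequence of partitions with at most $n^{4/5}$ cells,

$$\sum_Q|\mathbb P_n(Q)-C_0(Q)|=O(n^{-1/10})\quad\text{almost surely}. \tag{7}$$

Indeed, the mean is at most $n^{-1/10}$ by Cauchy–Schwarz, and the bounded differences inequality controls the deviation.

**Lemma 1.** *Almost surely, $\ell_n(w)-\ell(w)\to0$ uniformly over $k\le k_n$ and $w\in\mathcal P_k$ with $w\ge1/(n+1)$. Consequently, uniformly over $k\le k_n$ and all $w\in\mathcal P_k$,*

$$\ell_n(w)\le\ell(w^\sharp)+o(1),\qquad \ell_n(w^\sharp)\ge\ell(w)-o(1). \tag{8}$$

*The same holds for normalized ranks.*

*Proof.* For $w\ge1/(n+1)$ we have $|\log b_w|=O(\log n)$ and

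$$x_l(1-x_l)\,\partial_l\log b_w(x)=\big\langle w\beta(x)\{\nu_l-1-(k-1)x_l\}\big\rangle\big/b_w(x).$$

Terms in which the braces are at most $k_n^{1/2}\log n$ in absolute value contribute at most that amount. By Hoeffding's inequality, the others contribute at most $2(n+1)k_n^de^{-2\log^2n}=o(1)$. Hence $\log b_w$ has Lipschitz constant $O(k_n^{5/8}\log n)$ on $J=[k_n^{-1/8},1-k_n^{-1/8}]^d$.

Partition $J$ into $O(k_n^{3d/4})$ cubes of side at most $k_n^{-3/4}$, and treat $J^c$ as one further cell. The oscillation of $\log b_w$ on each cube is $o(1)$, and $C_0(J^c)\le2dk_n^{-1/8}$. Now (7) proves the first claim. Then (8) follows from $w\le(1+1/n)w^\sharp$.

Almost surely, normalized ranks are eventually within $n^{-1/2}\log n$ of the observations. The Lipschitz bound holds on a correspondingly enlarged cube, and $k_n^{5/8}n^{-1/2}\log^2n\to0$. So using ranks changes $\ell_n(w)$ by $o(1)$, uniformly over $w\ge1/(n+1)$. ∎

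**Lemma 2.** *Almost surely there are $\epsilon_n\to0$ with the following property. For all $k\le k_n$ and all closed convex $\mathcal A\subset\mathcal C$, with $\lambda=N/n$,*

$$n^{-1}\log\mathcal Z_{n,k}(\mathcal A)\le\sup\{\Phi_\lambda(w):w\in\mathcal P_k,\ \operatorname{dist}(C_w,\mathcal A)\le1/n\}+\epsilon_n,$$

$$n^{-1}\log\mathcal Z_{n,k}\ge\max_{\mathcal P_k}\Phi_\lambda-\epsilon_n(1+\lambda).$$

*The same holds for normalized ranks.*

*Proof.* Put $r=d(k-1)+1$. Let $Mw\in\mathbb R^r$ list the total sum of $w$ and its sums over the slices $\{\nu_l=i\}$ with $i\ge2$. Let $F$ be the set of indices with at least two coordinates different from $1$. The map $w\mapsto(w_F,Mw)$ has determinant $\pm1$. We measure volume on $\mathcal P_k$ by $dw_F$, and write $\operatorname{Ent}$ for differential entropy.

First let $\mathcal K\subset\mathcal P_k$ be closed and convex with positive volume. Let $m\in\mathcal K$ be the mean of the law proportional to $e^{n\ell_n}1_{\mathcal K}$. The function $\ell_n$ is concave, entropy is subadditive, and the exponential law maximizes entropy on $[0,\infty)$ for a given mean. Therefore

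$$\log\int_{\mathcal K}e^{n\ell_n}dw_F=n\,\mathbb E\ell_n(w)+\operatorname{Ent}(w_F)\le n\ell_n(m)+\sum_{\nu\in F}(1+\log m_\nu). \tag{9}$$

Next let $Z(y)$ be the integral of $e^{n\ell_n}$ over $\{w\ge0,\ Mw=y\}$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log Z$ is concave. Take any positive $m\in\mathcal P_k$ and $0<s_\nu\le m_\nu$. Put $w_\nu=m_\nu+s_\nu(E_\nu-1)$, with independent standard exponentials $E_\nu$. Jensen's inequality, followed by Gibbs' inequality conditionally on $Mw$, gives

$$\log Z(Mm)\ge\mathbb E\log Z(Mw)\ge n\,\mathbb E\ell_n(w)+\operatorname{Ent}(w)-\operatorname{Ent}(Mw).$$

Each coordinate of $Mw$ has variance at most $N^2$. Hence

$$\log\int_{\mathcal P_k}e^{n\ell_n}dw_F\ge n\,\mathbb E\ell_n(w)+N+N\langle\log s\rangle-r\log(KN). \tag{10}$$

With $\ell_n$ replaced by zero and $m=s=1$, these two bounds show that $\log\operatorname{vol}\mathcal P_k=N+O(r\log(KN))$. For $k\le k_n$, both $r\log n$ and $k^{d-1}$ are $o(n)$.

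For the upper bound, use (1), (8) and (9), together with

$$\sum_{\nu\in F}\log m_\nu\le N\langle\log m^\sharp\rangle+N/n+r\log(n+1).$$

For the lower bound, fix $\eta\in(0,1/2)$. Let $v$ maximize $\Phi_\lambda$ and put $m=(1-\eta)v+\eta$. Then $\Phi_\lambda(m)\ge\Phi_\lambda(v)+(1+\lambda)\log(1-\eta)$, and $\ell_n(m)=\ell(m)+o(1)$ by Lemma 1. Take $s_\nu=\rho\min(m_\nu,1/\eta)$, with $\rho\in(0,1)$ chosen below. Then

$$\langle\log s\rangle\ge\langle\log m\rangle+\log\rho-\eta,$$

and $z=b_w(x)/b_m(x)$ satisfies $z\ge1-\rho$ and $\mathbb Ez=1$.

If $N\le\sqrt n$, choose $\rho=\eta$. Then $\log z\ge\log(1-\eta)$ and $N\log\rho=o(n)$.

If $N>\sqrt n$, choose $\rho=1-\eta$. We have $\operatorname{Var}z\le\eta^{-2}\max_\nu\beta_\nu(x)/N$ and $\log z\ge z-1-(z-1)^2/(2\eta^2)$. By (5),

$$\mathbb E\log z\ge-\min\big[\log(1/\eta),\ K\eta^{-4}\{kx_1(1-x_1)\}^{-1/2}\big].$$

The empirical mean of the right side tends to zero uniformly in these $k$, because the empirical law of the first coordinate tends to the uniform law.

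In both cases (1) and (10) give the lower bound with error $K\eta(1+\lambda)+o(1)$. Let $\eta\downarrow0$. ∎

**Lemma 3.** *If $0\le\theta_\nu\le1/2$ for all $\nu$, then*

$$\log\int e^{\sum\theta_\nu w_\nu}\,dU_k\le\sum_\nu(\theta_\nu+\theta_\nu^2)+Kk.$$

*Proof.* Let $f_\theta$ be the joint density of independent exponentials with rates $1-\theta_\nu$. Since $f_0$ is constant on $\mathcal P_k$, the integral equals

$$\prod_\nu(1-\theta_\nu)^{-1}\ \frac{\int_{\mathcal P_k}f_\theta}{\int_{\mathcal P_k}f_0},$$

where we now use surface measure. Each of the two integrals is the density of an orthogonal projection onto the $r$-dimensional normal space of $\mathcal P_k$, evaluated at the projection of the array $1$.

Theorem 1.1 of Rudelson and Vershynin (2015) states that if independent coordinates have densities bounded by one, then every $r$-dimensional orthogonal projection has density at most $K^r$ almost everywhere, with $K$ absolute. Our density is log-concave, hence continuous at this interior point of its support. So the numerator is at most $K^r$.

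The denominator is the value at its mean of a log-concave density with identity covariance. By Jensen's inequality it is at least $e^{-\operatorname{Ent}}\ge(2\pi e)^{-r/2}$. Finally, $-\log(1-\theta)\le\theta+\theta^2$ on $[0,1/2]$. ∎

**Lemma 4.** *Let $b_i\ge0$ be bounded in $L_1$ on an open cube. Let $\mu$ be a finite measure whose absolutely continuous part has density $c$. Suppose that $\limsup\int\phi b_i\le\int\phi\,d\mu$ for all continuous, compactly supported $\phi\ge0$. Then*

$$\liminf\int\rho f(b_i)\ge\int\rho f(c)$$

*whenever $\rho\ge0$ is integrable and $f:[0,\infty)\to(-\infty,\infty]$ is continuous, convex, decreasing and bounded below. The same holds for $\rho=1$ and $f=-\log$.*

*Proof.* Pass to a subsequence attaining the lower limit, which we may assume is not $+\infty$. An $L_1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere (Komlós, 1967). Call the limit $b$. Fatou's lemma gives $b\,dx\le\mu$, so $b\le c$. Now use convexity, Fatou's lemma and monotonicity. For $f=-\log$, Fatou's lemma applies because the $L_1$ bound makes the negative parts uniformly integrable. ∎

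## Appendix B. Proof of Proposition 1

Let $c$ be the density of the absolutely continuous part of $C_0$, and let $s=1-\int c$. For $0<t<1$ put $f_t(z)=\log(1-t+t/z)$, which is convex, decreasing and bounded below. Define

$$D_1(t)=s\log(1-t)+\int_{\{c>0\}}cf_t(c),\qquad D_2(t)=\int f_t(c).$$

There is a $t$ with $D_2(t)>0$ and $D_1(t)+\lambda_0D_2(t)>0$. If $c$ vanishes on a set of positive measure, this holds because $D_2=\infty$. Otherwise, monotone convergence as $t\downarrow0$ gives

$$D_1(t)/t\to-s+\int(1-c)=0,\qquad D_2(t)/t\to\int c^{-1}-1>0.$$

The last inequality holds because $\int c\le1$ and $c\not\equiv1$.

Fix such a $t$, and real numbers $d_1<D_1(t)$ and $0<d_2<D_2(t)$ with $d_1+\lambda_0d_2>0$. For a positive $w\in\mathcal P_k$ and $w'=(1-t)w+t$,

$$\ell(w')-\ell(w)\ge s\log(1-t)+\int cf_t(b_w),$$

$$\langle\log w'\rangle-\langle\log w\rangle=\langle f_t(w)\rangle\ge\int f_t(b_w),$$

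where the second line uses Jensen's inequality. By Lemma 4, the right sides exceed $d_1$ and $d_2$ when $C_w$ lies in some neighborhood of $C_0$. On that neighborhood, for some $\delta'>0$, all $k$ and all $\lambda\ge\lambda_0$,

$$\Phi_\lambda(w)\le\max_{\mathcal P_k}\Phi_\lambda-(d_1+\lambda d_2)\le\max_{\mathcal P_k}\Phi_\lambda-\delta'(1+\lambda).$$

This is trivially true as well if $w$ has a zero entry. Taking $\mathcal U$ to be a smaller closed ball, Lemma 2 proves the claim for $k\le k_n$.

Now let $k>k_n$. After shrinking $\mathcal U$, there are a continuous $f$ with values in $[0,1]$ and $\epsilon\in(0,1)$ such that $\int f\,dC\ge\int f\,dx+\epsilon$ on $\mathcal U$. Markov's inequality and Lemma 3, with $\theta_\nu=(\epsilon/2)\int f\beta_\nu$, give

$$U_k(C_w\in\mathcal U)\le\exp(Kk-\epsilon^2N/4).$$

The likelihood is at most $N^n$. It is at least $N^{-n}$ on $\{w\ge1/N\}$, a homothetic copy of $\mathcal P_k$ whose $U_k$-measure is at least $(1-1/N)^N\ge1/4$. By (1),

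$$\log\Pi_k(\mathcal U\mid\mathbf x_{1:n})\le2n\log N+Kk^{d-1}-\epsilon^2N/4.$$

For large $n$ this is at most $-n$, uniformly over $N>n\log^2n$. The whole proof also applies to normalized ranks. ∎

## Appendix C. Proof of Theorem 1

For $0<\zeta<1/4$ put

$$\omega(x)=\prod_l\max\big[1,\ \{\zeta/(x_l(1-x_l))\}^{1/2}\big].$$

Every copula $C$ satisfies $\int\log\omega\,dC\le K\zeta$ and $C(\omega>1)\le K\zeta$. By (5), each factor of $\beta_\nu/\omega$ is at most $\min\{\beta_{\nu_l},K\sqrt{k/\zeta}\}$. This function is unimodal and has integral at most one. An upper Riemann sum exceeds the integral by at most the mesh times the total variation. Summing over dyadic cubes of side $2^{-j}$, we obtain

$$\sum_Q|Q|\sup_Q(\beta_\nu/\omega)\le\big(1+K2^{-j}\sqrt{k/\zeta}\big)^d. \tag{11}$$

**Lemma 5.** *There are numbers $\eta_m\to0$ such that, for all large $m$ and all $j\ge1$:*

*(i) if $k\le4^{j-m}$ and $w\in\mathcal P_k$, then $\ell(w)\le I_j-\frac12\|b_w-c_j\|_1^2+\eta_m$;*

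*(ii) if $k=4^{j+m}$, then $L_k\ge I_j-\eta_m$.*

*Proof.* (i) Take $\zeta=2^{-m}$, and let $\bar b$ equal $\sup_Q(b_w/\omega)$ on each cube $Q$. By (11), $\int\bar b\le1+K\sqrt\zeta$. Also $\bar b\ge b_w$ outside a set of $C_w$-measure at most $K\zeta$. Hence $\|\bar b-b_w\|_1\le K\sqrt\zeta$. Finally, $\ell(w)\le\int c_j\log\bar b+K\zeta$. Apply Pinsker's inequality to $c_j$ and $\bar b/\int\bar b$.

(ii) Let $w$ list the values of $c_j$ on the grid of degree $k$. Then $b_w(x)\ge c_j(x)\prod_lq(x_l)$. Here $q(t)$ is the probability that $\{1+\mathrm{Bin}(k-1,t)\}/k$ lies in the dyadic interval $(u,u+2^{-j}]$ containing $t$.

By Chebyshev's inequality, the probability of leaving through the endpoint farther from $t$ is $O(4^{-m})$. The probability of leaving through the nearer endpoint is zero if that endpoint is $0$ or $1$. Otherwise $kt(1-t)\ge4^m/2$, and the Berry–Esseen theorem bounds it by $1/2+O(2^{-m})$. So $q\ge1/4$ for large $m$.

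Chebyshev's inequality also gives $1-q(t)=O(2^{-m})$ when $t$ is at distance at least $2^{-j-m/2}$ from both endpoints. Thus $-\int_0^1\log q=O(2^{-m/2})$. The claim follows because $C_0$ has uniform marginals. ∎

Define $j_n$ by $4^{j_n}\le n^{1/d}<4^{j_n+1}$.

**Lemma 6.** *For every real $t<\mathrm{KL}(C_0\|C^\perp)$ there is $\Lambda$ such that, almost surely, for all large $n$,*

$$\sup_{k^d\ge\Lambda n}n^{-1}\log\mathcal Z_{n,k}\le I_{j_n}-t.$$

*Proof.* Kullback–Leibler divergence is jointly weakly lower semicontinuous. We can therefore choose $\eta\in(0,1/2)$ with

$$\mathrm{KL}\Big(C_0\,\Big\|\,\frac{C^\perp+\eta C_0}{1+\eta}\Big)>t+4\eta.$$

Choose $\zeta$ with $\int\log\omega\,dC_0\le\eta$. Write $j=j_n$, and let $\hat c$ be the sample histogram on the dyadic cubes of side $2^{-j}$. Put

$$s_i=\omega(\mathbf x_i)\{1+\eta\hat c(\mathbf x_i)\},\qquad \theta_\nu=N^{-1}\sum_i\beta_\nu(\mathbf x_i)/s_i.$$

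From $\log b\le\log s+b/s-1$ we get

$$n\ell_n(w)\le\sum_i\log s_i+\sum_\nu\theta_\nu w_\nu-n.$$

Also $\sum_\nu\theta_\nu=\sum_is_i^{-1}\le n$. A cube $Q$ contains $n|Q|\hat c$ observations. So for $\lambda=N/n\ge1$, (11) gives

$$\theta_\nu\le(\eta\lambda)^{-1}\big(1+K\lambda^{1/(2d)}\zeta^{-1/2}\big)^d\le K_\eta\lambda^{-1/2},$$

where $K_\eta$ depends only on $\eta$ and $d$.

Put $q=\eta\lambda^{1/2}/K_\eta$, and choose $\Lambda\ge1$ so that $q\ge1$ for $\lambda\ge\Lambda$. Jensen's inequality and Lemma 3, applied to $q\theta$, yield

$$\log\int e^{\sum\theta_\nu w_\nu}dU_k\le(1+\eta)n+Kk/q.$$

Since $d\ge2$, we have $k/q=O(n^{1/d}\lambda^{1/d-1/2})=o(n)$, uniformly in $k$. With (1) and the law of large numbers for $\log\omega$, this gives

$$n^{-1}\log\mathcal Z_{n,k}\le\int\hat c\log(1+\eta\hat c)+2\eta+o(1).$$

There are at most $\sqrt n$ cubes, and $z\log(1+\eta z)$ is $O(\log n)$-Lipschitz on $[0,\sqrt n]$. By (7) we may replace $\hat c$ by $c_j$. Finally,

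$$\int c_j\log(1+\eta c_j)=I_j-\mathrm{KL}\Big(c_j\,\Big\|\,\frac{1+\eta c_j}{1+\eta}\Big)+\log(1+\eta),$$

and this divergence eventually exceeds $t+4\eta$ by lower semicontinuity. ∎

**Sufficiency of (3).** Suppose first that $C_0=C^\perp$. The sets $\{w\ge1-\epsilon\}$ have positive prior mass, so every Kullback–Leibler neighborhood of $C_0$ does. This implies weak consistency (Schwartz, 1965).

Now let $C_0\ne C^\perp$. Fix $0<t<\mathrm{KL}(C_0\|C^\perp)$ and take $\Lambda$ from Lemma 6. Let $\mathcal U=\{C:\|C-C_0\|_\infty<2\epsilon\}$ and $\delta=\min(t,\epsilon^2/4)$. Choose a large $m$ with

$$4^{m-1}\ge\Lambda^{1/d},\qquad \eta_m+\psi(4^{-md})+B4^{-md}<\delta/2.$$

By (2) and (3), $I_{j_n\pm2m}=I_{j_n}+o(1)$.

If $k^d\le\Lambda n$ and $C_w\notin\mathcal U$, then $\|b_{w^\sharp}-c_{j_n+2m}\|_1\ge\epsilon$ for large $n$. So (8) and Lemma 5(i) give $\ell_n(w)\le I_{j_n}-\delta$. Together with Lemma 6,

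$$\sum_kp(k)\mathcal Z_{n,k}(\mathcal U^c)\le\exp\{n(I_{j_n}-\delta)\}.$$

For $k=4^{j_n-m}$ we have $k^d/n\le4^{-md}$. Lemma 2, (6) and Lemma 5(ii) then give

$$p(k)\mathcal Z_{n,k}\ge\exp\{n(I_{j_n}-\delta/2)\}$$

for large $n$. Hence $\Pi(\mathcal U^c\mid\mathbf x_{1:n})\le e^{-n\delta/2}$.

**Necessity of (3).** If (3) fails, then $C_0\ne C^\perp$. By (2), there is $\gamma>0$ with $I_{j+1}-I_j\ge5\gamma$ for infinitely many $j$. Fix a large $m$ with $\eta_m\le\gamma$, and an integer $R$ with $\psi(1/R)+B/R\le\gamma$. For each large such $j$, put

$$k'=4^{j-m},\qquad k''=4^{j+1+m},\qquad n=R\,(k'')^d.$$

Lemma 5 gives $L_{k''}\ge L_{k'}+3\gamma$. By (8), $\mathcal Z_{n,k}\le\exp\{n(L_{k'}+o(1))\}$ for all $k\le k'$. By Lemma 2 and (6),

$$p(k'')\mathcal Z_{n,k''}\ge\exp\{n(L_{k'}+2\gamma-o(1))\}.$$

So the posterior probability of $\{k\le k'\}$ is eventually at most $e^{-\gamma n}$ along these sample sizes. Every other degree has $k^d\ge\lambda_0n$, where $\lambda_0=R^{-1}4^{-(2m+1)d}$. Proposition 1 completes the proof. ∎

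## Appendix D. Proof of Theorem 2

Put $\kappa=(d-1)/2$ and $g(u)=d^{-1/2}\{2\pi u(1-u)\}^{-\kappa}$, where $\pi$ here is the usual constant. For $w\in\mathcal P_k$ define

$$e_w(u)=\frac{b_w(u,\dots,u)}{k^\kappa g(u)}.$$

Apply (5) to $d-1$ of the factors of $\beta_\nu$, and use $\langle w\beta_{\nu_1}(u)\rangle=1$. This shows that $e_w\le K$. With $\lambda=k^d/n$ and $T_n=(a\kappa/d)\log n+a\int_0^1\log g$, we have

$$\ell(w)=T_n+\frac{a\kappa}d\log\lambda+a\int_0^1\log e_w+(1-a)\int\log b_w. \tag{12}$$

Define

$$\Psi(\lambda)=\frac{a\kappa}d\log\lambda-\tau\lambda+\max_{0<t<1}\{a\log t+(1-a+\lambda)\log(1-t)\}.$$

The inner maximum is attained only at $t=a/(1+\lambda)$, and

$$\lambda\Psi'(\lambda)=\frac{a\kappa}d-\tau\lambda-\int_{1-a}^1\frac{\lambda}{\lambda+s}\,ds.$$

This decreases strictly from $a\kappa/d>0$ and is eventually negative, since $\kappa<d$. So $\Psi$ has a unique maximizer, which is the unique root $\lambda_*$ of (4).

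**The denominator.** Take $k^d/n\to\lambda_*$, $t=a/(1+\lambda_*)$, and

$$w_\nu=1-t+tk^{d-1}1\{\nu_1=\dots=\nu_d\}.$$

Both $w$ and $b_w$ are at least $1-t$, and

$$g(u)e_w(u)\ge t\,k^{-1-\kappa}\sum_i\beta_i(u)^d.$$

The right side tends to $tg(u)$ by the local limit theorem. It is also bounded below by a positive constant. This follows from Hölder's inequality, because half of the binomial mass lies on $O(\sqrt k)$ points. Fatou's lemma, (12) and Lemma 2 give

$$\sum_kp(k)\mathcal Z_{n,k}\ge\exp\{n(T_n+\Psi(\lambda_*)-o(1))\}. \tag{13}$$

**Extreme degrees.** By (12), $L_k\le T_n+(a\kappa/d)\log\lambda+K$. By (8) and (13), degrees with $\lambda\le\lambda_0$ have vanishing posterior probability if $\lambda_0$ is small.

Convexity gives $I_{j_n}\le a(d-1)j_n\log2\le T_n+K$. Since $\mathrm{KL}(C_0\|C^\perp)=\infty$, Lemma 6 and (13) dispose of degrees with $\lambda\ge\Lambda$ if $\Lambda$ is large.

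**Intermediate degrees.** Consider any sequence with $n\to\infty$, $k^d/n\to\lambda'\in[\lambda_0,\Lambda]$ and $C_w\to C$. Let $c$ be the density of the absolutely continuous part of $C$. Let $e$ be the corresponding density for the restriction of $C$ to the diagonal, parametrized by $u$. Then $\int c+\int e\le1$.

For continuous $\phi\ge0$ with compact support in $(0,1)$, write

$$\int\phi e_w=\langle w\gamma\rangle,\qquad \gamma_\nu=\int\frac{\phi(u)}{k^\kappa g(u)}\prod_l\beta_{\nu_l}(u)\,du.$$

The local limit theorem and (5) give $\int\phi\beta_i^d/(k^\kappa g)=\phi(i/k)+o(1)$, uniformly in $i$. By the arithmetic–geometric mean inequality,

$$\gamma_\nu\le d^{-1}\sum_l\phi(\nu_l/k)+o(1).$$

By (5), $\gamma_\nu\to0$ uniformly when $\nu/k$ stays away from the diagonal. The measures $N^{-1}\sum_\nu w_\nu\delta_{\nu/k}$ converge to $C$. Therefore

$$\limsup\int\phi e_w\le\int_{\text{diagonal}}\phi(x_1)\,dC.$$

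Apply Lemma 4 to $e_w$ and to $b_w$, and use $\langle\log w\rangle\le\int\log b_w$. We obtain

$$\limsup\big\{n^{-1}\log p(k)+\Phi_{k^d/n}(w)-T_n\big\}\le\frac{a\kappa}d\log\lambda'-\tau\lambda'+a\int\log e+(1-a+\lambda')\int\log c.$$

By Jensen's inequality, the right side is at most $\Psi(\lambda')$, with equality only if $C=F_{a/(1+\lambda')}$. So it is strictly less than $\Psi(\lambda_*)$ unless $(\lambda',C)$ is the limit stated in the theorem.

By Lemma 2 and (13), every other point of $[\lambda_0,\Lambda]\times\mathcal C$ therefore has a neighborhood, an interval times a closed ball, of exponentially small posterior probability. The sum over degrees has only $O(n^{1/d})$ terms and does not affect this. Compactness completes the proof. ∎

## Appendix E. Proofs of Proposition 2, Theorem 3 and Proposition 3

### E.1 Proof of Proposition 2

Fixing $u_1,\dots,u_j$ confines $(U,V,\dots,V)$ to a closed grid cube of side $4^{-j}$, which we call a *block of level $j$*. Distinct digits $u,u'$ satisfy $\max\{|u-u'|,|\pi(u)-\pi(u')|\}\ge2$. Hence

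$$\text{distinct blocks of level }j\text{ are at sup-distance at least }4^{-j}. \tag{14}$$

The support $\Gamma$ of $S$ is compact and Lebesgue null. Write $\bar a=1-a$.

Suppose the proposition is false. Then there is a sequence of degrees $k$ and arrays $v\in\mathcal P_k$ with $C_v\to C_0$ and $L_k-\ell(v)\to0$. Each model is closed and excludes $C_0$, so $k\to\infty$. Let $w$ maximize $\ell$ on $\mathcal P_k$, and write $b=b_w$.

We shall show that an observation from $S$ lies within $o(k^{-1/2})$ of the center of its mixture component. Kernels of width $k^{-1/2}$ cannot achieve this.

**Step 1: optimality conditions.** We use a constrained form of the gradient condition for mixtures (Lindsay, 1983). The latent labels and additive multipliers below also appear in Dou et al. (2016).

Differentiating $\ell$ from $w$ toward $w'\in\mathcal P_k$ gives, by monotone convergence,

$$\int(b_{w'}/b)\,dC_0\le1. \tag{15}$$

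In particular $\int b^{-1}dC_0\le1$, so $R_\nu=\int(\beta_\nu/b)\,dC_0$ is finite. By (15), $w$ maximizes $\langle w'R\rangle$ over $w'\in\mathcal P_k$, with value one. Linear programming duality gives functions $\mu_l$ with $\sum_i\mu_l(i)=0$ such that

$$R_\nu\le A_\nu:=1+\sum_l\mu_l(\nu_l),\qquad\text{with equality if }w_\nu>0. \tag{16}$$

**Step 2: the multipliers vanish.** With $z=b_v/b$, (15) gives

$$\int(z-1-\log z)\,dC_0\le L_k-\ell(v)\to0.$$

Since $C_0\ge\bar aC^\perp$, it follows that $z\to1$ in Lebesgue measure.

Let $E$ be a compact set disjoint from $\Gamma$, let $\eta>0$, and put $E_k=E\cap\{b\le(1+\eta)b_v\}$. Then $|E_k|\to|E|$. Since $C_v\to C_0$, we have $\limsup\int_{E_k}b\le(1+\eta)\bar a$. Also $\int(\bar a/b)\,dx\le\int b^{-1}dC_0\le1$. Hence

$$\limsup\int_{E_k}\Big(\frac b{\bar a}+\frac{\bar a}b-2\Big)\le\eta+2(1-|E|).$$

The right side can be made arbitrarily small. So $b\to\bar a$ in Lebesgue measure.

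Now $A_\nu\ge R_\nu\ge\int\beta_\nu\min(1,\bar a/b)\,dx$, which gives

$$\langle(1-A)_+\rangle\le\int(1-\bar a/b)_+\,dx\to0.$$

As $\langle A\rangle=1$, we get $\langle|A-1|\rangle\to0$. Averaging over all coordinates but one yields

$$k^{-1}\sum_i|\mu_l(i)|\to0\qquad\text{for each }l. \tag{17}$$

**Step 3: latent labels.** Draw $X\sim C_0$, and then a label $\nu$ with probability

$$q(\nu\mid X)=\frac{w_\nu\beta_\nu(X)}{Nb(X)}.$$

Put $Y=\nu/k$, $\xi=\sqrt k\,(X-Y)$ and $\chi=1\{X\in\Gamma\}$. By (16), $\nu$ has law $wA/N$. By (17) and the slice constraints, this is within $o(1)$ of $w/N$ in total variation. In particular, each $\nu_l$ is asymptotically uniform in total variation.

Set $\beta_i=0$ for $i\notin\{1,\dots,k\}$. For any integer $s$ and any function $0\le f\le1$,

$$\mathbb E\Big[f(\nu)\frac{\beta_{\nu_l+s}(X_l)}{\beta_{\nu_l}(X_l)}\Big]\le\mathbb Ef(\nu)+o(1), \tag{18}$$

uniformly in $s$ and $f$. To see this, let $\nu'$ be $\nu$ with $s$ added to coordinate $l$. The left side equals $N^{-1}\sum f(\nu)w_\nu R_{\nu'}$, summed over those $\nu$ for which $\nu'$ is in the grid. Now use $R_{\nu'}\le A_\nu+|\mu_l(\nu_l)|+|\mu_l(\nu_l+s)|$ and (17).

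We evaluate the ratio in (18) through the identity

$$\beta_{i+1}(t)/\beta_i(t)=\exp\{\operatorname{logit}t-\operatorname{logit}(i/k)\}. \tag{19}$$

The derivative of the logit is at least $4$. So with $s=\pm\lfloor\sqrt k\rfloor$, the ratio in (18) is at least $e^{|\xi_l|}$ on the event $\{\pm\xi_l\ge2\}$. Hence $\xi$ is tight.

**Step 4: a scaling limit.** Choose $j=j(k)$ with $4^{-j}\sqrt k\in[1,4)$. Pass to a subsequence along which this number and the law of $(\chi,\xi)$ converge.

Fix $m\ge1$, and put $h=4^{m-j}$ and $H=\lim h\sqrt k\ge4^m$. Let $\Theta=Y/h$ modulo one, a point of the $d$-dimensional torus. By (14), at most one block of side $h$ lies at sup-distance less than $h/2$ from $Y$. If there is one, with center $y_0$, put $G=\sqrt k\,(Y-y_0)$. Otherwise put $G=0$. Thus $|G|_\infty\le h\sqrt k$.

Along a further subsequence, $(\chi,Y,\Theta,G,\xi)$ converges in law. Until the end of Step 6, these letters denote the limit. Then $Y\sim C_0$, and each $\Theta_l$ is uniform. Given $\chi=1$, $Y$ has law $S$, and given $\chi=0$ it is uniform. So $\chi=1\{Y\in\Gamma\}$ almost surely.

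Put $\sigma_l^2=Y_l(1-Y_l)$. With $s=\lfloor t\sqrt k\rfloor$, (19) shows that the ratio in (18) converges jointly in law to $\exp\{(t\xi_l-t^2/2)/\sigma_l^2\}$. Take $f$ to be a continuous function of $(Y,\Theta,G)$ and apply Fatou's lemma. This gives

$$\mathbb E\big[\exp\{(t\xi_l-t^2/2)/\sigma_l^2\}\,\big|\,Y,\Theta,G\big]\le1.$$

This holds almost surely for all rational $t$, and hence for all real $t$. So $\xi_l$ is conditionally sub-Gaussian with variance proxy $\sigma_l^2\le1/4$. In particular,

$$\mathbb E[\xi_l\mid Y,\Theta,G]=0,\qquad \mathbb E\xi_l^2<\infty. \tag{20}$$

**Step 5: $\Theta_l$ is uniform given $\chi=1$.** Compare two measures on pairs $(x,\nu)$:

$$P_k'=\frac{\bar a}{b(x)}\,\frac{w_\nu\beta_\nu(x)}N\,dx,\qquad P_k''=\frac{w_\nu\beta_\nu(x)}N\,dx.$$

The first is the law of Step 3 restricted to $\{\chi=0\}$. The positive part of $P_k'-P_k''$ has mass $\int(\bar a-b)_+\to0$. So subsequential limits of the induced laws of $(Y,\Theta,\xi)$ satisfy $P'\le P''$.

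Under $P_k''$ the label has law $w/N$. By Step 3, $Y\sim C_0$ under $P''$. Thus $P'$ and $P''$ both give mass $\bar a$ to $\{Y\notin\Gamma\}$, and so they coincide there.

Under $P''$, asymptotic normality of the beta distribution shows that $\xi_l$ is $N(0,\sigma_l^2)$ given $(Y,\Theta)$. Under $P_k'$ the point $X$ is uniform. So under $P'$, the variable $\Theta_l+\xi_l/H$, which is the limit of $X_l/h$ modulo one, is uniform given $Y$. For every integer $r\ne0$ it follows that, on $\{Y\notin\Gamma\}$,

$$0=\mathbb E\big[e^{2\pi\mathrm ir(\Theta_l+\xi_l/H)}\,\big|\,Y\big]=e^{-2\pi^2r^2\sigma_l^2/H^2}\,\mathbb E\big[e^{2\pi\mathrm ir\Theta_l}\,\big|\,Y\big].$$

Hence $\Theta_l$ is uniform given $\chi=0$. It is uniform unconditionally, so it is also uniform given $\chi=1$. Since $S$ is a copula, $\Theta_l+\xi_l/H$ is uniform given $\chi=1$ as well.

**Step 6: $\xi=0$ on $\{\chi=1\}$.** Write $\mathbb E^*$ for expectation given $\chi=1$. Put

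$$\varphi(\theta)=H^2\operatorname{dist}(\theta,\tfrac12+\mathbb Z)^2,\qquad D_l=\varphi(\Theta_l+\xi_l/H)-\varphi(\Theta_l)-2G_l\xi_l.$$

By Step 5, (20), and the fact that $\chi$ is a function of $Y$, we have $\mathbb E^*D_l=0$.

Before the limit, if $X\in\Gamma$ and $|X-Y|_\infty<h/2$, then the block defining $G$ contains $X$. The coordinates of block centers lie in $h(\frac12+\mathbb Z)$. Passing to the limit, on $\{\chi=1,\ |\xi|_\infty<H/2\}$ we have

$$\varphi(\Theta_l+\xi_l/H)=(G_l+\xi_l)^2,\qquad \varphi(\Theta_l)\le G_l^2.$$

So $\xi_l^2\le D_l$ on this event. On $\{|\xi|_\infty\ge H/2\}$,

$$\xi_l^2-D_l\le\xi_l^2+H^2/4+2H|\xi_l|\le6|\xi|_\infty^2.$$

Therefore

$$\mathbb E^*\xi_l^2\le6\,\mathbb E^*\big[|\xi|_\infty^2;\ |\xi|_\infty\ge H/2\big].$$

The law of $(\chi,\xi)$ does not depend on $m$, and it has finite second moments. Letting $m\to\infty$ gives $\mathbb E^*\xi_l^2=0$ for each $l$.

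**Step 7: the contradiction.** Return to finite $k$, and now put $h=4^{-j}$, so that $1\le kh^2<16$. Let $\mathcal N(x)=\{\nu:|\nu/k-x|_\infty<h/4\}$. By Step 6, $q(\mathcal N(X)\mid X)\to1$ in probability when $X\sim S$.

Obtain $X'$ from $X$ by adding $2$ modulo $4$ to the digit $u_{j+1}$. Then $X'\sim S$, $|X_1-X_1'|=h/2$ and $|X-X'|_\infty\le h$. We can therefore choose such pairs $x,x'$, in a fixed compact subset of $(0,1)^d$, with

$$q(\mathcal N(x)\mid x)\to1,\qquad q(\mathcal N(x')\mid x')\to1.$$

The two sets are disjoint, so $q(\mathcal N(x')\mid x)\to0$. For $\nu\in\mathcal N(x)$ and $\nu'\in\mathcal N(x')$,

$$q(\nu\mid x)\,q(\nu'\mid x')=q(\nu'\mid x)\,q(\nu\mid x')\exp\sum_l(\nu_l-\nu_l')(\operatorname{logit}x_l-\operatorname{logit}x_l').$$

The exponent is $O(kh^2)=O(1)$. Summing over $\nu$ and $\nu'$, the left side tends to one and the right side tends to zero. This is a contradiction. ∎

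### E.2 Proof of Theorem 3

Take $\delta$ from Proposition 2, and let $\mathcal U$ be a ball around $C_0$ whose double lies in the neighborhood given there. By (8), uniformly in $k\le k_n$,

$$\sup_{C_w\in\mathcal U}\ell_n(w)\le L_k-\delta+o(1),\qquad \max_{\mathcal P_k}\ell_n\ge L_k-o(1).$$

This proves (ii).

Choose $\lambda_0$ with $\psi(\lambda_0)<\delta/2$. For $k^d\le\lambda_0n$, the first inequality, Lemma 2 and (6) give $\Pi_k(\mathcal U\mid\mathbf x_{1:n})\le e^{-\delta n/2}$ for all large $n$, uniformly in $k$. Proposition 1 covers the remaining degrees, after shrinking $\mathcal U$ and $\delta$. This proves (i). Every result used here also holds for normalized ranks. ∎

### E.3 Proof of Proposition 3

Write $b=b_w$. Without the marginal constraints, the optimality condition is $R_\nu:=\int(\beta_\nu/b)\,d\mathbb P_n\le1$, with equality if $w_\nu>0$. In particular, $\int b^{-1}d\mathbb P_n=\langle R\rangle\le1$.

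Draw $X\sim\mathbb P_n$ and $\nu\sim q(\cdot\mid X)$ as in Step 3. Then $\nu$ has law exactly $w/N$. By (5),

$$\Pr(|X-\nu/k|_\infty>\epsilon)\le Kk^de^{-k\epsilon^2}\int b^{-1}d\mathbb P_n\to0.$$

Since $\mathbb P_n\to C_0$ almost surely, the law of $\nu/k$ converges to $C_0$. The kernels $\beta_\nu$ concentrate at $\nu/k$ uniformly in $\nu$, so $b_w\,dx\to C_0$. ∎
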